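# The Cost of Stopping Recursive Waterfilling: A Tight Tradeoff Between Peak and Total Computation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive waterfilling finds the minimum completion time of an energy harvesting link by reading the epochs in order and stopping when the maximum throughput reaches a target. We determine how cheaply this decision can be made. The battery is unlimited, and the epoch lengths, gains, and harvests are arbitrary real data. Algorithms are deterministic and exact, answer at each epoch before reading the next, and use unit-cost arithmetic, comparisons, and logarithms. Suppose that none of the $K$ epochs may use more than $P$ operations. We prove that the optimal worst-case total is $\Theta(K(1+\log^+(K/P)))$ for $P\ge C\log K$, and that the task is impossible for $P<c\log K$, where $c$ and $C$ are absolute constants. Without a peak limit, the stopping epoch $N^*$ can be found in $O(N^*)$ operations, whereas computing the throughputs of all $K$ subprocesses requires $\Omega(K\log K)$. Thus, constant average work per epoch is attainable, but only with bursts of linear size.**

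***Index Terms*—Completion time, computation trees, energy harvesting, lower bounds, recursion, waterfilling.**

## I. Introduction

A transmitter that runs on harvested energy can save energy for a later epoch but cannot borrow from one. Its optimal power allocation is therefore a waterfilling with nondecreasing water levels, and one new epoch may change the allocation in all earlier epochs.

He, Zhao, Zhou, and Niu [1] compute this allocation by recursion in time. Their algorithm RGWF solves the subprocess on epochs $1,\dots,t$ for each $t$. Their algorithm RGWFn stops the recursion when the throughput reaches a target $B$, and so finds the minimum number of epochs without reading any later data [1, Remark 2]. We ask how far any algorithm with this property can improve on RGWFn, both in total work and in its busiest epoch.

In [2] and [3], the optimal allocation over a fading channel is characterized. In [4], completion time is minimized for a static channel. In [5], the number of calls to a waterfilling subroutine is analyzed. For a fixed deadline, the algorithms for nested constraints in [6] and [7] give $O(K\log K)$ operations through the reduction in [8]. In [9] and [10], the same order is obtained sequentially with priority queues. With throughput bookkeeping added, these methods solve the stopping problem in $O(K\log K)$ operations, which is the best bound we know from the literature. It is also observed in [10], for a related chain problem, that computing every intermediate clipping point prevents a smaller order.

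For comparison-based problems, tradeoffs of a similar shape are known. In [12], preprocessing is traded against query time in searching. In [11], postponing heap deletions yields a linear algorithm for unit-time scheduling. Comparison lower bounds do not apply here, because the stopping criterion itself needs arithmetic and logarithms. For computation trees with transcendental operations, the general method of [13] gives $\Omega(\sqrt{\log M})$ for a polyhedron with $M$ faces. Counting outputs does not help either, since the answer is one integer.

In this paper, we prove a tight lower bound in a model that includes logarithms. The idea is that an exact yes-or-no answer forces the indicator vector of the steps under water to lie in the span of the gradients of the few registers that were read. Each computation path supplies only a limited number of such vectors. The matching algorithm certifies that the target has not been reached by following one trial water level, and it discards half of the relevant breakpoints whenever that certificate fails.

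Section II states the problem and the main theorem. Section III builds the waterfilling block that we need. Sections IV and V give the algorithms and the lower bounds, respectively. Section VI contains examples, and Section VII concludes.

## II. System Model and Problem Statement

We use the normalization of [1] and measure information in nats. Epoch $i\le K$ has a weight $w_i>0$, a gain $a_i>0$, and a harvest $E_i\ge0$. Its step depth is $d_i=1/(a_iw_i)$. With an unlimited battery, the maximum throughput of the first $t$ epochs is

$$T_t=\max\Big\{\sum_{i\le t}w_i\ln(1+a_is_i):\ s_i\ge0,\ \ \sum_{i\le l}s_i\le\sum_{i\le l}E_i\ \ \forall\, l\le t\Big\}. \tag{1}$$

Given $B>0$, let $N^*$ be the first $t$ with $T_t\ge B$, if there is one.

A *progressive algorithm* is given $K$ and $B$. After reading epoch $t$, it must state correctly whether $T_t\ge B$ before it reads epoch $t+1$. It stops at the first "yes."

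Algorithms are deterministic. One *operation* is the reading of an epoch, one of $+,-,\times,\div$, the logarithm of a positive number, or a three-way sign test. Operands are real constants or *registers*, meaning inputs and earlier results. Logarithms may be nested. The lower bounds hold for arbitrary computation trees with these operations, so memory and addressing are free. The upper bounds are ordinary programs, with index and pointer operations counted.

The *peak cost* is the largest number of operations spent on one epoch, and the *total cost* is the sum over the epochs. Both are taken in the worst case. We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$.

*Theorem 1:* There are constants $c,C>0$ such that the following hold in this model for all sufficiently large $K$.

1. No progressive algorithm has peak cost below $c\ln K$.
2. For every integer $P\ge C\ln K$, the least total cost of a progressive algorithm with peak cost at most $P$ is

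$$\Theta\big(K(1+\ln^+(K/P))\big). \tag{2}$$

The algorithms use the dual of (1). Put $\psi(\nu,x)=\ln(\nu/x)-1+x/\nu$ for $\nu>x$, and $\psi(\nu,x)=0$ otherwise. Define

$$g_i(\nu)=E_i-w_i(\nu-d_i)^+,\qquad \varphi_i(\nu)=E_i/\nu+w_i\psi(\nu,d_i).$$

Then $\varphi_i(\nu)=\max_{s\ge0}[w_i\ln(1+a_is)+(E_i-s)/\nu]\ge0$, and $\varphi_i'=-g_i/\nu^2$. By Lagrange duality, $T_t$ is the infimum of $\sum_i\varphi_i(\nu_i)$ over $0<\nu_1\le\dots\le\nu_t$. Hence $T_t=\inf V_t$, where

$$V_0=0,\qquad V_t(\nu)=\inf_{0<\mu\le\nu}\,[V_{t-1}(\mu)+\varphi_t(\mu)]. \tag{3}$$

A *state* consists of two numbers $\kappa,E$ and an unsorted list of *knots* $(x,u)$, each with a position $x>0$ and a real width $u$. It represents

$$b(\nu)=E-\sum u(\nu-x)^+,\qquad V(\nu)=\kappa+E/\nu+\sum u\,\psi(\nu,x). \tag{4}$$

We require $b$ to be nonincreasing and to vanish for large $\nu$. Since $V'=-b/\nu^2$, the function $V$ is nonincreasing. Its minimum is its value at the largest knot, or $\kappa$ if there is no knot. To evaluate (4) at $\nu$, it suffices to know the *three sums* $\sum u$, $\sum ux$, and $\sum u\ln x$ over the knots to the left of $\nu$.

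Apply a step of (3) to any state $(b_{t-1},V_{t-1})$. The function $V_{t-1}+\varphi_t$ decreases up to the first zero of $b_{t-1}+g_t$ and is nondecreasing afterward. The result is therefore a state with the same $\kappa$ and with

$$b_t=(b_{t-1}+g_t)^+. \tag{5}$$

This is the usual clipping recursion; compare [10]. From any starting state, the following facts hold.

- **(F1)** Because $\varphi_t\ge0$, we have $V_t\ge V_{t-1}$, and $\min\{V_t,B\}$ depends on $V_{t-1}$ only through $\min\{V_{t-1},B\}$.
- **(F2)** If $b_{t-1}(\theta)+g_t(\theta)>0$, then this number is $b_t(\theta)$, and $V_t(\theta)=V_{t-1}(\theta)+\varphi_t(\theta)$.

## III. Waterfilling Over a Group of Epochs

We need to advance a state over many epochs in linear time, without computing the intermediate states. Medians are found in linear time throughout [14].

### A. One Water Level

Let $f_1,\dots,f_r$ be continuous, nonincreasing, piecewise linear functions on $[0,\infty)$, nonnegative at $0$ and nonpositive for large arguments. They are given by constants and unsorted knot lists, of total size $n$. Put $b_0=0$ and $b_k=(b_{k-1}+f_k)^+$. Let $\mu_k$ be the first zero of $b_k$.

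*Proposition 1:* For a given $m$, the number $\lambda=\min_{m\le k\le r}\mu_k$ can be computed in $O(n)$ operations. If an interval containing $\lambda$ is known, the functions need only be described on that interval.

*Proof of Proposition 1:* We use the pruning method of Megiddo [15] and Dyer [16]. Let $G_k=f_1+\dots+f_k$ and $G_0=0$. Since $b_k=G_k-\min_{l\le k}G_l$, we have $\nu\ge\lambda$ exactly when

$$H(\nu):=\min_{k\ge m}G_k(\nu)-\min_{l<m}G_l(\nu)\le0.$$

The function $H=\max_{l<m}\min_{k\ge m}(G_k-G_l)$ is continuous and nonincreasing.

After testing the left endpoint, maintain an interval $(\alpha,\omega]$ containing $\lambda$, together with candidate indices that suffice for the two minima on it. Store the difference of the $G$'s of consecutive candidates as an affine function plus its knots in $(\alpha,\omega)$. If there are $z$ candidates and knots altogether, $H$ can be evaluated in $O(z)$ operations.

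Form disjoint pairs of consecutive candidates on each side of $m$. Call each knot an *item*, and also each pair whose difference has no knot. The number of items is at least the number of knots and at least the number of pairs, so it is at least $(z-2)/3$.

If the difference of a knot-free pair does not change sign in $(\alpha,\omega)$, discard a dominated member. Every other item has a critical point, namely the knot or the crossing. Evaluate $H$ at the median critical point and shrink the interval. At least half of the critical points leave the open interval, and each of them removes a knot or a candidate. Adjacent differences are added when a candidate is removed.

Each round thus costs $O(z)$ and multiplies $z-2$ by at most $5/6$. When $z=2$, the function $H$ is affine on the interval, and $\lambda$ is its zero. ∎

### B. All Water Levels

Now take $f_i=g_i$. At horizon $t$, define the levels $\nu_i=\min_{i\le k\le t}\mu_k$.

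*Proposition 2:* All levels at horizon $r$ can be computed in $O(r)$ operations. A knot list for $b_r$ consists of $(d_i,w_i)$ and $(\nu_i,-w_i)$ for each $i$ with $d_i<\nu_i$.

*Proof of Proposition 2:* Considering the last $k$ with $b_k(\nu)=0$ gives $b_r(\nu)=\sum_{i:\nu_i>\nu}g_i(\nu)$. Away from finitely many points, its slope is $-\sum\{w_i:d_i<\nu<\nu_i\}$. Continuity gives the knot list. It remains to compute the levels.

*Cuts.* A *block* is a maximal interval of equal levels. A *cut* is $0$ or the right end of a block. Thus $c\ge1$ is a cut at horizon $t$ exactly when $\mu_c<\mu_k$ for all $k\in(c,t]$.

Let $b_k^c$ be obtained by restarting (5) with $b_c^c=0$. It equals $b_k$ on $[\mu_c,\infty)$. Hence $c$ is a cut exactly when $b_k^c(\mu_c)>0$ for all $k\in(c,t]$. Given $\mu_c$, this test costs $O(t-c)$. If it succeeds, the restarted functions have the same first zeros as the original ones. In particular, the epochs between two cuts form an independent instance.

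*The sweep.* Start with $t_0=0$ and $\ell_1=1$. In round $j$, put

$$m_j=t_{j-1}+1,\qquad t_j=\min\{r,\,t_{j-1}+\ell_j\}.$$

Find the block $X_j$ containing $m_j$ at horizon $t_j$, and its level $\lambda$. Then set

$$\ell_{j+1}=\max\{|X_j|,\lceil\ell_j/2\rceil\}. \tag{6}$$

Stop when $t_j=r$. Extending the horizon replaces each old level by its minimum with $\lambda$. Therefore, each old block either stays unchanged or is absorbed in $X_j$. Keep the unabsorbed blocks among $X_1,\dots,X_j$ on a stack, with their levels. They cover $m_1,\dots,m_j$.

*Cost of a round.* Let $c^*$ be the right end of the last old stacked block that survives round $j$, or $0$ if none does. For $\Delta=1,2,4,\dots$, take the smallest $c\ge t_j-\Delta$ that is $0$ or a stacked right end, if there is one, and test whether it is a cut. This succeeds at the latest when $\Delta\ge t_j-c^*$.

Proposition 1, applied on $(c,t_j]$, then gives $\lambda$. One scan of (5) at $\lambda$, carrying left derivatives as well as values, decides $\mu_k\le\lambda$ and $\mu_k<\lambda$ for each $k$ in this window. This identifies $X_j$. The round costs $O(t_j-c^*)$, apart from stack removals, which total $O(r)$.

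Let $i$ be the first round with $m_i\in X_j$. If $i=1$, then $t_j\le|X_j|+\ell_j$. Otherwise $c^*\ge m_{i-1}$, and

$$t_j-c^*\le(t_j-m_i)+\ell_{i-1}\le|X_j|+\ell_j+2\ell_i\le3(|X_j|+\ell_j).$$

The last inequality holds because either $i=j$, or both $m_i$ and $m_{i+1}$ lie in $X_j$. By (6), the round costs $O(\ell_j+\ell_{j+1})$. Every $\ell_j$ is at most $r$, and the steps before the last round sum to less than $r$. The sweep therefore costs $O(r)$.

*Progress.* Let $Y_1,\dots,Y_p$ be the final stack; note that $1\in Y_1$. The rounds with $m_j\in Y_l$ are consecutive and have $X_j\subseteq Y_l$. Let $\sigma_l$ be the value (6) produced by the last of them, and put $\sigma_0=1$. By (6), the gap after $Y_l$ has at most $|Y_l|+\sigma_{l-1}$ epochs, and $\sigma_l\le|Y_l|+\sigma_{l-1}/2$. It follows that $\sum_{l=0}^{p-1}\sigma_l\le2\sum_l|Y_l|$.

The gaps therefore contain at most $3\sum_l|Y_l|$ epochs, hence at most $3r/4$. Each gap lies between two cuts and is solved recursively. The costs form a geometric series. ∎

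### C. Advancing a State

*Proposition 3:* A state with $n$ knots can be advanced by $r\ge1$ epochs in $O(n+r)$ operations. Let $\lambda$ be the smallest first zero among its function $b$ and the $r$ successors of $b$ under (5). The new list consists of the old knots below $\lambda$ and at most $3r+1$ new knots.

*Proof of Proposition 3:* Find $\lambda$ by Proposition 1, with $f_1=b$ and $m=1$. Below $\lambda$, no clipping occurs, so the final function is $b+\sum g_i$. At each $\nu\ge\lambda$, the recursion reaches zero at some step. The final function there equals the function $b^\circ$ obtained from the same epochs with a zero initial function. Proposition 2 computes $b^\circ$.

Keep the knots of $b+\sum g_i$ below $\lambda$ and those of $b^\circ$ above $\lambda$. If $\lambda>0$, add one knot at $\lambda$ that makes the widths sum to zero. Add the new harvests to $E$. ∎

## IV. Proposed Lazy Recursive Waterfilling

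### A. Algorithm

Suppose that $V(x)\ge B$. To *compress at $x$*, replace all knots at positions at most $x$ by one knot at $x$ with their total width. Also replace $E$ by $b(x)$, and $\kappa$ by $V(x)-b(x)/x$.

The result is a state. Its functions are unchanged on $[x,\infty)$, and its $V$ is at least $B$ on $(0,x]$. Thus $\min\{V,B\}$ is unchanged, and by (F1) so are all future answers. Call a knot *live* if $V<B$ at its position.

**Algorithm 1** Lazy recursive waterfilling

1. Start from the state $b=V=0$.
2. If some knot is not live, compress at the largest such position.
3. Let $\theta$ be a median position of the live knots, or $1$ if there are none. Set $\beta=b(\theta)$ and $v=V(\theta)$. Empty the buffer.
4. Read the next epoch $t$ into the buffer. Add $g_t(\theta)$ to $\beta$ and $\varphi_t(\theta)$ to $v$.
5. If $\beta>0$ and $v<B$, answer "no" and go to line 4.
6. Advance the state over the buffer by Proposition 3.
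7. If $\min V\ge B$, answer "yes" and stop. Otherwise, answer "no" and go to line 2.

### B. Correctness and Complexity

*Proposition 4:* Algorithm 1 is progressive. Started from any state with $n$ knots, it processes $r$ epochs in $O(n+r)$ operations. In particular, it finds $N^*$ in $O(N^*)$ operations.

*Proof of Proposition 4:* While $\beta$ stays positive, (F2) shows that $v$ is the value at $\theta$ of the advanced state. The test in line 5 therefore certifies $T_t<B$. Line 7 is correct because compression preserves $\min\{V_t,B\}$.

Let phase $j$ begin in line 3 with $n_j$ live knots and read $r_j$ epochs. At its start, there is at most one other knot, and by (F1) that knot never becomes live again. The phase can end in two ways.

- If $\beta\le0$, then $\lambda\le\theta$ in Proposition 3. All old knots at or above $\theta$ disappear.
- If $\beta>0$ and $v\ge B$, then the advanced state has $V(\theta)\ge B$. No knot at or below $\theta$ remains live.

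In both cases,

$$n_{j+1}\le n_j/2+3r_j+1. \tag{7}$$

Line 2 takes linear time: bisect the positions by medians, retaining the three sums of each discarded lower half. A phase and the compression after it thus cost $O(n_j+r_j)$. Summing (7) proves the bound. ∎

*Remark 1:* Once $N^*$ is known, Proposition 2 gives the throughput-optimal powers $s_i=w_i(\nu_i-d_i)^+$ in $O(N^*)$ further operations. Indeed, on a block $(c,c']$ of level $\lambda>0$, the sum $\sum_{c<i\le k}g_i$ agrees with $b_k$ just below $\lambda$, and hence at $\lambda$. The battery content is thus nonnegative and vanishes at $c'$. A block of level zero has neither harvest nor power. These are the optimality conditions of (1). The last power can then be reduced to meet $B$ exactly, with one exponentiation as in [1]. This output step is not part of the decision problem.

### C. Operation Under a Peak Limit

*Proposition 5:* Let $1\le h\le K$ and $L=1+\ln(K/h)$. There is a progressive algorithm that divides the epochs into batches of $h$ and spends $O(hL)$ operations on each batch in the worst case.

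*Proof of Proposition 5:* We keep the uncompressed state in a search tree and run Algorithm 1 on small copies of it.

*Storage.* Divide the knots into nonempty, unsorted buckets of at most $5h$ knots. The positions in each bucket are at most those in the next. The buckets are the leaves of an AVL tree. Each node stores the three sums and the largest position of its subtree. Its *separator* is the largest position in its left subtree. During a descent, $b$ and $V$ can be evaluated at each separator in $O(1)$ operations.

When a bucket reaches $4h$ knots, begin splitting it at the median, with ties divided evenly. Perform a constant amount of this work at each later insertion into that bucket, so that it finishes within $h$ insertions. The two new buckets have between $2h$ and $3h$ knots each. There will be $O(K)$ insertions in all, so there are $O(K/h)$ buckets. An insertion costs $O(L)$ in the worst case.

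Deleting all knots at or above a given position costs $O(h+L)$. To do so, finish any pending split of the boundary bucket, filter that bucket, and split off the rest of the tree.

*Advancing the tree by at most $h$ epochs.* For a separator $\theta$, running (5) at $\theta$ decides in $O(h)$ operations whether the number $\lambda$ of Proposition 3 is at most $\theta$. One descent therefore finds an interval containing $\lambda$ on which $b$ is an affine function plus the knots of one bucket. Propositions 1 and 2 give $\lambda$ and the new knots in $O(h)$ further operations. Delete the old knots at or above $\lambda$, and insert the new ones. The total is $O(hL)$.

*Answering within a batch.* Start at the root, with $\alpha=0$ and $\omega=\infty$. At a node with separator $\theta$, initialize $\beta$ and $v$ from the state at the start of the batch. Run the updates and tests of lines 4–5 over the batch, first replaying the epochs already read. Whenever the newest epoch passes the test, answer "no" and read another.

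At the first failed test, go left and set $\omega=\theta$ if $\beta\le0$. Otherwise, go right and set $\alpha=\theta$. Each node costs $O(h)$. Throughout the descent, advancing over the epochs read so far would give $\lambda\le\omega$, and would give $V(\alpha)\ge B$ if $\alpha>0$.

If a leaf is reached, or if the tree is empty, advance the tree to the current epoch and give any pending answer from $\min V$. All surviving old knots above $\alpha$ came from the leaf's bucket. Hence at most $8h+1$ knots now lie above $\alpha$. Copy them by scanning buckets from the right, and obtain the three sums of the other knots by subtraction from the root totals.

After compression at $\alpha$, if $\alpha>0$, the copy is an equivalent state with $O(h)$ knots. Algorithm 1 uses it to answer the rest of the batch in $O(h)$ operations. At the end of the batch, advance the tree over the epochs not yet included. ∎

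## V. Lower Bounds for Completion Time Minimization

### A. The Hard Instances

Let $n=K-1$. The first $n$ epochs have unit weights and variable depths $d=(d_1,\dots,d_n)\in(1,2)^n$. Set $E_1=B=2n$, and let all other harvests be zero. Since $\ln(1+s/d_i)<s$ for $s>0$, the target is not reached in these epochs.

Fix an integer $q\ge1$ and divide $(1,2)$ into $2q$ equal open intervals, named $J_1,I_1,\dots,J_q,I_q$ from left to right. For a map $\pi:\{1,\dots,n\}\to\{1,\dots,q\}$, put

$$U_\pi=\prod_iJ_{\pi(i)},\qquad S_j=\{i:\pi(i)\le j\}.$$

Let $d\in U_\pi$ and $\nu\in I_j$. The steps below $\nu$ are those in $S_j$. Filling them to level $\nu$ leaves the energy

$$R(d,\nu)=2n-\sum_{i\in S_j}(\nu-d_i)>0.$$

Give the last epoch a depth $\delta\in(0,\nu)$ and the weight $w=R/(\nu-\delta)$. The optimal allocation then has the single water level $\nu$, and

$$T_K=\sum_{i\in S_j}\ln\frac{\nu}{d_i}+R\,\frac{\ln(\nu/\delta)}{\nu-\delta}. \tag{8}$$

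The last fraction equals $\int_0^1(\delta+\tau(\nu-\delta))^{-1}d\tau$, so (8) has a negative derivative in $\delta$. It tends to infinity as $\delta\to0$. As $\delta\to\nu$, it tends to $\sum_{S_j}\ln(\nu/d_i)+R/\nu<2n$. Hence there is a unique analytic function $\delta(d,\nu)$ for which $T_K=B$.

Since $\partial w/\partial\nu<0$, these *critical inputs* form an analytic hypersurface in the space of inputs $(d,w,\delta)$. It is parametrized by $(d,\nu)\in U_\pi\times I_j$. With $w$ and $\delta$ held fixed, the level is $\nu=(2n+\sum_{S_j}d_i+w\delta)/(|S_j|+w)$, and differentiation gives

$$\frac{\partial T_K}{\partial d_i}=\begin{cases}1/\nu-1/d_i,&i\in S_j\\0,&i\notin S_j.\end{cases} \tag{9}$$

In the same coordinates, $\partial T_K/\partial\delta=w(1/\nu-1/\delta)\ne0$.

We will repeatedly use a *shrinking argument*. Suppose that the inputs depend analytically on parameters in an open ball. At each successive test, the tested quantity either vanishes identically or has a constant nonzero sign on a smaller ball. After finitely many steps, we obtain a ball on which the algorithm follows one path.

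### B. What the Last Epoch Must Read

Dimension arguments have been used for algebraic data structures that output numbers [17]. Here, the output is only a yes-or-no answer. Let $\mathbf 1_S$ denote the indicator vector of $S$.

*Proposition 6:* Suppose that a progressive algorithm has peak cost at most $P$ and follows one path during epochs $1,\dots,n$ for all $d$ in an open ball $U\subseteq U_\pi$. For each $j$, there are at most $2P$ registers of that path and a ball $U'\subseteq U$ such that, at every point of $U'$, the span of their gradients contains $\mathbf 1_{S_j}$.

*Proof of Proposition 6:* By shrinking, choose a ball $U'\subseteq U$ and an interval $I'\subseteq I_j$ whose critical inputs all follow one path in the last epoch. Call this piece of hypersurface $\Sigma$. The path in the last epoch uses at most $2P$ earlier registers. Write them as a vector $y(d)$, and shrink $U'$ so that the Jacobian of $y$ has constant rank. Each tested quantity is an analytic function of $(y(d),w,\delta)$.

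Fix $p\in\Sigma$. Some tested quantity $G$ vanishes on $\Sigma$ but does not vanish identically near $p$. Otherwise, all inputs near $p$ would follow the same path and receive the answer "yes." This is impossible, because $T_K(p)=B$ and the gradient of $T_K$ is nonzero.

Let $\xi$ lie in the kernel of the Jacobian of $y$ at the depth vector of $p$. By the constant rank theorem, $\xi$ extends to a local vector field whose flow preserves $y$. Let this flow act on $d$ and fix $(w,\delta)$. It then preserves $G$.

If $\xi\cdot\nabla_dT_K(p)\ne0$, the flow is transverse to $\Sigma$. It therefore carries $\Sigma$ over a full neighborhood of $p$, on which $G$ must vanish. This is a contradiction. Thus $\nabla_dT_K(p)$ is orthogonal to the kernel, and so lies in the span of the gradients of $y$.

For a fixed $d\in U'$, apply this to two different levels $\nu,\nu'\in I'$. By (9), the two gradients differ by $(1/\nu-1/\nu')\mathbf 1_{S_j}$. ∎

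### C. Paths With Logarithms

The inputs that follow one path may form a disconnected set. We must show that the linear dependences among the gradients are the same in all its open parts. The next statement is a form of the classical independence theorem for logarithms [18], [19]. We include the proof because we need the field to be independent of the ball.

*Proposition 7:* Fix a sequence of arithmetic operations and logarithms, on variables $d_1,\dots,d_n$ and real constants, that is executable on some open ball. There are a field $F\supseteq\mathbb R$, derivations $\partial_1,\dots,\partial_n$, and an element of $F$ for each register, all depending only on the sequence, with the following property. Every ball on which the sequence is executable contains a ball on which $F$ embeds in the field of meromorphic functions. The embedding fixes $\mathbb R$, respects the derivations, and sends those elements to the registers.

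*Proof of Proposition 7:* Begin with indeterminates $z_i=d_i$ for $i\le n$, and perform arithmetic formally. Before taking a logarithm, factor its argument as $c\prod p^{e_p}$. Here $c$ is real, the $e_p$ are integers, and the $p$ are irreducible polynomials in the current indeterminates, normalized to remove constant factors. For each $p$ not met before, adjoin an indeterminate $z_p$ with $\partial_iz_p=\partial_ip/p$. Represent the logarithm by $\ln|c|+\sum e_pz_p$.

This defines a tower $F_k=\mathbb R(z_1,\dots,z_k)$ without reference to a ball. Write $p_j$ for the polynomial attached to $z_j$, where $j>n$. On a ball, send $z_j$ to $\ln|p_j|$. We show by induction that the resulting functions are algebraically independent. This also shows that each new $p_j$ is a nonzero function, so we can shrink the ball to avoid its zeros.

Suppose that $z_1,\dots,z_{m-1}$ are independent and that $z_m$ has the minimal polynomial $X^s+fX^{s-1}+\cdots$ over $F_{m-1}$. Differentiating this relation and using minimality gives $\partial_i(sz_m+f)=0$ for all $i$. Hence $z_m\in F_{m-1}$. We may therefore choose the least $k\ge n$ for which there is a relation

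$$\sum_{k<j\le m}c_jz_j=v\in F_k$$

with real $c_j$ that are not all zero. For every $\partial=\partial_i$,

$$\sum_jc_j\,\partial p_j/p_j=\partial v. \tag{10}$$

Let $z_l$ be the last variable that occurs in a $p_j$ with $c_j\ne0$.

Suppose first that $k>\max\{l,n\}$. Then every $\partial_iv$ lies in $F_{k-1}$. On $F_k$, the formal derivative with respect to $z_k$ commutes with each $\partial_i$, as one checks on the generators. Hence $\partial v/\partial z_k$ is a real constant $c$, and $v-cz_k\in F_{k-1}$. This contradicts the choice of $k$.

Otherwise, write $F_{\max\{l,n\}}=F'(z_l)$, where $F'$ is generated by the other variables. The derivations preserve $F'$, and $\partial_iz_l\in F'$. Choose a $p_j$ with $c_j\ne0$ that involves $z_l$, and let $p$ be its monic multiple in $F'[z_l]$. By Gauss's lemma, $p$ is irreducible and is coprime to the other polynomials in (10).

Since $p$ is not a constant function, some $\partial p$ is nonzero. It has smaller degree than $p$, so $p$ does not divide it. For this derivation, the left side of (10) has a pole of order exactly one at $p$. The right side has either no pole at $p$ or a pole of order at least two. This is again a contradiction. ∎

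### D. The Tradeoff

*Proposition 8:* A progressive algorithm with peak cost at most $P$ spends, on some input, at least

$$\frac n2\log_3\frac{n}{256P} \tag{11}$$

operations on the first $n=K-1$ epochs.

*Proof of Proposition 8:* Let $D$ be the worst-case cost of these epochs, and put $\rho=n/P$. We may assume that $\rho>256$ and $D\le n\ln\rho$, since otherwise (11) is immediate. Take $q=\lfloor\rho/8\rfloor\ge\rho/16$.

There are at most $3^D$ paths through the first $n$ epochs. Each has at most $M=n+D$ nonconstant registers. For a path that is followed on some ball, let $F$ be the field of Proposition 7. Call $S$ *available* on this path if $\mathbf 1_S$ lies in the $F$-span of the gradients of at most $2P$ registers.

A subspace of dimension at most $2P$ projects injectively onto some set of at most $2P$ coordinates. It therefore contains at most $2^{2P}$ indicator vectors. The number of sets available on a path is thus at most

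$$2^{2P}\sum_{k\le2P}\binom Mk\le(eM/P)^{2P}\le\big(e\rho(1+\ln\rho)\big)^{2P}\le\rho^{4P}. \tag{12}$$

For each of the $q^n$ maps $\pi$, choose a ball in $U_\pi$ on which one path is followed. By Proposition 6, for each $j$ there is a smaller ball on which appending $\mathbf 1_{S_j}$ to the gradients of at most $2P$ registers does not increase their pointwise rank. By Proposition 7, a minor vanishes identically on such a ball exactly when it is zero in $F$. The rank over $F$ does not increase either, so $S_j$ is available.

The sets $S_1,\dots,S_q$ determine $\pi$. Consequently,

$$q^n\le3^D\rho^{4Pq}\le3^D\rho^{n/2}.$$

This gives $3^D\ge(\rho/256)^{n/2}$, which is (11). ∎

*Proof of Theorem 1:* Since $D\le nP$, the bound (11) gives $256P\cdot9^P\ge K-1$. This proves part 1. Reading the epochs costs $K$ operations, and together with (11) this gives the lower bound in (2).

For the upper bound, let $C_0hL$ bound the cost of a batch in Proposition 5. For a suitable $C$ and $P\ge C\ln K$, there is a largest integer $h\in[1,K]$ with $C_0hL\le P$. The peak cost is then at most $P$, and the total cost is $O(KL)$. If $h=K$, then $L=1$. Otherwise, maximality gives $P<2C_0hL$, so $K/P>e^{L-1}/(2C_0L)$. In both cases, $L=O(1+\ln^+(K/P))$. ∎

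### E. Computing Every Throughput

RGWFn evaluates each $T_t$ before comparing it with $B$. The next result shows that no method producing all these values can match Algorithm 1.

*Proposition 9:* In the same model, outputting $T_1,\dots,T_K$ requires at least $\log_3(\lfloor K/2\rfloor!)$ operations in the worst case. This holds even if all data are given in advance and there is no peak limit.

*Proof of Proposition 9:* Use the first $n$ epochs of Section V-A, now with $n=q=\lfloor K/2\rfloor$ and with $\pi$ a permutation. Let $\theta_j$ be the midpoint of $I_{n+1-j}$. Append $n$ epochs with depth $1/2$ and no harvest. Choose their weights so that the first $j$ sum to $R(d,\theta_j)/(\theta_j-1/2)$, where $d$ is the center of $U_\pi$. These sums increase with $j$ and do not depend on $\pi$. Add one fixed epoch if $K$ is odd.

At the center, the level after epoch $n+j$ is $\theta_j$. As in (9), near the center $\partial T_{n+j}/\partial d_i$ is nonzero exactly when $\pi(i)\le n+1-j$. Shrink to a ball on which one path is followed. By Proposition 7, the path determines which of these derivatives vanish identically, and hence determines $\pi$. There are therefore at least $n!$ paths. ∎

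*Remark 2:* The lower bounds concern exact answers, and Proposition 8 uses a last epoch of freely chosen length. They do not cover approximate decisions, or machines that also have exponentiation or rounding. RGWFn uses neither of these operations before it has identified $N^*$.

## VI. Numerical Examples

*Example 1:* Take the data of [1, Example 4], with $w_i=E_i=1$, gains $(1,2,3)$, and $B=\ln20\approx2.996$. Algorithm 1 starts with $\theta=1$.

| $t$ | $\beta$ | $v$ | Action |
|---|---|---|---|
| 1 | $1$ | $1$ | Answer "no" |
| 2 | $3/2$ | $3/2+\ln2\approx2.193$ | Answer "no" |
| 3 | $11/6$ | $11/6+\ln6\approx3.625$ | Advance the state |

The advance gives the common level $29/18$ and $T_3=\ln(6(29/18)^3)\approx3.223$. Thus $N^*=3$, and neither $T_1$ nor $T_2$ was computed.

If instead $B=\ln30\approx3.401$, the certificate fails at the same epoch, but the answer is "no." Since $V(1)\ge B$, the knots at $1/3$, $1/2$, and $1$ are compressed into the single knot $(1,3)$, with $E=11/6$ and $\kappa=\ln6$.

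*Example 2:* In the construction of Section V-A, take $n=2$, $d=(5/4,7/4)$, and $E_1=B=4$. The level $\nu=3/2$ leaves $R=15/4$, and the critical last epoch has $\delta\approx0.600$ and $w\approx4.17$. The gradient (9) is $(-2/15,0)$. At the critical input with $\nu=8/5$, it is $(-7/40,0)$. Their difference is $(1/24,0)$, a multiple of the indicator of the only earlier step under water.

*Example 3:* For large $K$, Theorem 1 gives the following costs.

| Peak limit | Optimal total cost |
|---|---|
| $\Theta(K)$ or more | $\Theta(K)$ |
| $K/\ln K$ | $\Theta(K\ln\ln K)$ |
| From $C\ln K$ to $K^{0.99}$ | $\Theta(K\ln K)$ |
| Below $c\ln K$ | No algorithm exists |

## VII. Conclusion

For an unlimited battery and exact deterministic computation with arithmetic and logarithms, we have determined the cost of the stopping rule of recursive waterfilling up to constant factors. Computing every subprocess throughput costs $\Omega(K\log K)$, while the stopping epoch alone can be found in linear time without lookahead. A limit of $P$ operations per epoch, for $P\ge C\ln K$, multiplies the optimal total by $\Theta(1+\log^+(K/P))$. The corresponding upper bound for a finite battery, and the lower bound for machines with exponentiation, are left open.
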